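# Minimizing ℓ₁-Regularized Convex Functions with Diagonally Dominant Hessians in a Nearly Optimal Number of Parallel Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many adaptive rounds are needed in high dimension to minimize an $\ell_1$-regularized convex function whose Hessian is diagonally dominant at every point. A round consists of polynomially many gradient evaluations. On an $\ell_\infty$-ball of radius $R$, our randomized method reaches accuracy $\epsilon$ in $(i)$ $\tilde O(GR/\epsilon)$ rounds if the gradients have $\ell_1$-norm at most $G$, and $(ii)$ $\tilde O(\sqrt{LR^2/\epsilon})$ rounds if the gradient is $L$-Lipschitz from $\ell_\infty$ to $\ell_1$. Neither bound is attainable for general convex functions. If the Hessians have a relative dominance margin $\gamma$ and are uniformly bounded and positive definite, then $(iii)$ the distance to the solution is halved in $\tilde O(\gamma^{-1/2})$ rounds, where the condition number enters the number of rounds only logarithmically. As a consequence of $(i)$, a submodular function with values in $[-M,M]$ can be minimized to additive error $\epsilon$ in $\tilde O(M/\epsilon)$ rounds of polynomially many value queries. We prove lower bounds with the same exponents for all four results.

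**Key words.** convex optimization, diagonal dominance, parallel complexity, randomized smoothing, submodular minimization

**AMS subject classifications.** 90C25, 90C27, 90C60, 65K05, 68W10

## 1. Introduction

This paper asks how much diagonal dominance helps when solving

$$\min_{x\in\mathbb R^n}\ F(x):=f(x)+\lambda\|x\|_1, \tag{1.1}$$

where $\lambda\ge0$ and $f$ is convex and twice continuously differentiable with a bounded Hessian. Chen, Curtis, and Robinson [5] organize their comparison of solvers for (1.1) around this property. They report that solvers built on coordinate descent do best when the Hessians are strongly diagonally dominant, which may require scaling the data. For quadratic $f$, the value of dominance is well understood. We determine its value when $f$ is a black box whose curvature may change arbitrarily quickly.

For $\gamma\in[0,1]$, call a symmetric matrix $H$ with nonnegative diagonal *$\gamma$-dominant* if $\sum_{j\ne i}|H_{ij}|\le(1-\gamma)H_{ii}$ for all $i$. Diagonal dominance is the case $\gamma=0$. Most of our analysis needs only that, for some $\omega\ge1$,

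$$\nabla^2f(x)\preceq\omega\,\mathrm{Diag}(\nabla^2f(x))\quad\text{for all }x\in\mathbb R^n. \tag{1.2}$$

Condition (1.2) holds with $\omega=2$ if every Hessian is diagonally dominant after a symmetric diagonal scaling, which may be unknown and may depend on $x$. It also holds if $f$ is a sum of smooth convex functions of at most $\omega$ variables each. An example is logistic regression with at most $\omega$ nonzero features per sample.

We measure cost in the parallel model of Nemirovski [16]. In one *round*, a method submits a batch of polynomially many points and receives the gradient at each of them. Our lower bounds also allow derivatives of every order, so they cover Newton-type methods with arbitrary subproblem solvers.

### 1.1. Literature review and key contributions

Linear systems with diagonally dominant matrices can be solved in nearly linear time [19], and fast solvers extend to matrices that are spectrally close to such matrices [13]. For nonquadratic $f$, box-constrained Newton methods exploit these solvers when the Hessian is nearly constant on small boxes [6]. Without such stability, the classical tool is the nonlinear Jacobi iteration. For $\gamma$-dominant Hessians it halves the error in $O(1/\gamma)$ sweeps [2].

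Accelerated proximal gradient methods [17] need $\tilde O(\sqrt\kappa)$ iterations, where the condition number $\kappa$ can be arbitrarily larger than $1/\gamma$. Accelerated parallel coordinate methods [10] use a fixed diagonal metric. On a box, their bounds involve $\sum_i\sup_x[\nabla^2f(x)]_{ii}$. For the log-sum-exp function, this exceeds the $\ell_\infty$ smoothness constant by a factor of order $n$.

General convex functions on a box face two barriers. In the Lipschitz case, $\tilde\Omega(n^{1/3})$ rounds are needed even for constant accuracy [16]. In the smooth case, $\tilde\Omega(LR^2/\epsilon)$ rounds are needed in high dimension, so acceleration is impossible [8]. Sherman [18] obtained an accelerated rate on the box for explicitly given bilinear problems.

The same question arises for submodular functions, whose smoothed Lovász extensions have diagonally dominant Hessians. Following [1], Chakrabarty, Chen, and Khanna [3] proved that $\tilde\Omega(n^{1/3})$ rounds are needed even when the range is polynomially bounded. For integer values in $[-M,M]$, Chakrabarty, Graur, Jiang, and Sidford [4] gave a two-round method with $n^{O(M)}$ queries, and a method with $\tilde O(n^{1/3}M^{2/3})$ rounds and polynomially many queries. We know of no earlier method with $\mathrm{poly}(M,\log n)$ rounds and $\mathrm{poly}(M,n)$ queries.

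Our contributions are as follows.

(i) Under (1.2), we minimize $F$ over an $\ell_\infty$-ball of radius $R$ in $\tilde O(\omega GR/\epsilon)$ rounds in the Lipschitz case and $\tilde O(\omega\sqrt{LR^2/\epsilon})$ rounds in the smooth case (Theorem 3.8). Thus diagonal dominance removes both barriers.

(ii) For $\gamma$-dominant Hessians with condition number at most $\kappa$, we halve the $\ell_\infty$ distance to the solution in $\gamma^{-1/2}\,\mathrm{polylog}(n\kappa/\gamma)$ rounds, with batches of size polynomial in $n$, $\kappa$, and $1/\gamma$ (Theorem 3.9).

(iii) We minimize a submodular function with values in $[-M,M]$ to error $\epsilon$ in $\tilde O(M/\epsilon)$ rounds (Corollary 3.10). For integer values, this gives exact minimization in $\tilde O(M)$ rounds. Up to logarithms, this improves on [4] whenever the bound in [4] is sublinear in $n$.

(iv) We show that, for $\omega=2$, these exponents cannot be improved in any bound that is polylogarithmic in $n$ (Theorem 4.1).

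Our method draws on earlier ideas. Randomized smoothing was used for parallel optimization in [9]. Our potential function adapts Sherman's area-convex regularizer [18], the alternating inner loop follows [14], and the regularization that yields a linear rate follows [12]. Those three works build their metric from an explicit matrix, which is unavailable here. The new idea is to give each coordinate its own smoothing radius and to treat these radii as variables. For Student noise, the *gradient* with respect to the radii then bounds the entire *Hessian* (Lemma 2.1), and it supplies the missing metric.

### 1.2. Notation

Products, powers, and inequalities of vectors are componentwise. A scalar in place of a vector denotes a constant vector. For $\delta=(a,b)\in\mathbb R^n\times\mathbb R^n$, we write $\delta^{[2]}:=a^2+b^2\in\mathbb R^n$. The symbols $\tilde O$ and $\tilde\Omega$ hide factors polylogarithmic in $n$ and in the displayed quantity. We assume exact arithmetic and that the constants in our hypotheses are known.

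## 2. Algorithm VaRSA

After a translation and a dilation, minimizing $F$ over an $\ell_\infty$-ball takes the form

$$\min_{x\in\mathcal B}\ f(x)+\psi(x),\qquad\mathcal B:=[-1,1]^n, \tag{2.1}$$

where $\psi$ is separable, convex, and continuous. This change of variables preserves both (1.2) and $\gamma$-dominance.

Fix $\sigma\in(0,1]$ and $\nu\ge5$, and set

$$\Lambda:=\frac{\omega\nu}{\sigma},\qquad\tau:=\frac1{32\Lambda}\le\frac{\sigma}{160}.$$

Let $z\in\mathbb R^n$ have independent components with density $\pi(t)\propto(1+t^2)^{-(\nu+1)/2}$, and let $Z:=\|z\|_\infty$. The normalizing factor of $\pi$ is at most $\sqrt\nu$. For $|t|>1$ we have $t^4(1+t^2)^{-(\nu+1)/2}\le2^{(5-\nu)/2}/(1+t^2)$. Therefore

$$\mathbb E\big[Z^4\mathbf 1_{Z>1}\big]\le9n\sqrt\nu\,2^{-\nu/2}. \tag{2.2}$$

For $p=(x,s)\in\mathbb R^n\times\mathbb R^n$, define the convex, twice continuously differentiable function

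$$\Phi(p):=\mathbb E f(x+sz).$$

We write its gradient as $y=(g,h)$, where $g=\mathbb E\nabla f(x+sz)$ and $h=\mathbb E[z\nabla f(x+sz)]$. Subscripts and superscripts on $p$ carry over to $x$, $s$, $y$, $g$, and $h$.

The next lemma is the only place where (1.2) is used.

**Lemma 2.1.** *Suppose that (1.2) holds and $s\ge\sigma$. Then*

$$h_i=\frac{s_i}{\nu-1}\,\mathbb E\big[(1+z_i^2)[\nabla^2f(x+sz)]_{ii}\big]\ge0, \tag{2.3}$$

*and $\delta^T\nabla^2\Phi(p)\delta\le\Lambda\langle h,\delta^{[2]}\rangle$ for all $\delta\in\mathbb R^{2n}$.*

*Proof.* The density satisfies $((1+t^2)\pi(t))'=-(\nu-1)t\pi(t)$, so integration by parts in $z_i$ gives (2.3). This is the Stein identity for the Student law; see [7]. Now let $H=\nabla^2f(x+sz)$ and $\delta=(a,b)$. By (1.2) and the Cauchy–Schwarz inequality,

$$\delta^T\nabla^2\Phi(p)\delta=\mathbb E\big[(a+zb)^TH(a+zb)\big]\le\omega\sum_i\mathbb E\big[(1+z_i^2)H_{ii}\big](a_i^2+b_i^2).$$

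Substituting (2.3) completes the proof. ∎

The method estimates $\nabla\Phi$ by sampling. For a fixed $c\in\mathbb R^n$, let

$$Y(p):=\big(\nabla f(x+sz)-c,\ z(\nabla f(x+sz)-c)\big).$$

The routine $\mathrm{Estimate}(p)$ averages $N$ independent copies of $Y(p)$, adds $(c,0)$, and replaces the negative entries of the second block by zero. Each call is one round. We also define the lifting map

$$\ell(v):=\big(v,\ 2\sigma+\tfrac\tau2v^2\big).$$

**Algorithm 1.** Variable-radius smoothing algorithm (VaRSA) for problem (2.1).

1. **Input:** $\sigma$, $\nu$, $c$, and positive integers $K$, $J$, $N$.
2. Choose $v_0\in\arg\min_{u\in\mathcal B}\{\langle c,u\rangle+\psi(u)\}$ and set $p_0\leftarrow\ell(v_0)$.
3. **For** $k=0,\dots,K-1$:
   - (a) Set $(\hat g_k,\hat h_k)\leftarrow\mathrm{Estimate}(p_k)$ and $u^0\leftarrow v_k$, and define
   $$P_k(u):=\frac{p_k+\big(0,\tfrac\tau2(v_k^2-u^2)\big)+\tau\ell(u)}{1+\tau}.$$
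   - (b) **For** $j=0,\dots,J-1$, set $(\hat g^j,\hat h^j)\leftarrow\mathrm{Estimate}(P_k(u^j))$ and choose
   $$u^{j+1}\in\arg\min_{u\in\mathcal B}\Big\{\langle\hat g^j-\hat h_kv_k,u\rangle+\tfrac{1+\tau}2\langle\hat h^j,u^2\rangle+\psi(u)\Big\}.$$
   - (c) Set $v_{k+1}\leftarrow u^J$ and $p_{k+1}\leftarrow P_k(u^J)$.
4. **Return** $x_K$ and $v_K$, where $p_K=(x_K,s_K)$.

Two features of the method deserve comment.

(i) The subproblem in step (b) separates by coordinate. For the $\ell_1$ regularizer, it is solved by soft-thresholding and clipping. The vector $h$ acts as a diagonal metric, and $h_kv_k$ acts as momentum.

(ii) The position is averaged in the usual way, $x_{k+1}=(x_k+\tau v_{k+1})/(1+\tau)$. The radii also receive the correction $\frac\tau2(v_k^2-v_{k+1}^2)$. In the analysis, this correction pays for the change of metric between iterations.

## 3. Convergence Analysis

Lemmas 3.2–3.7 are proved under the following assumption.

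**Assumption 3.1.** The function $f$ is convex and twice continuously differentiable, has a bounded Hessian, and satisfies (1.2). There is $\Gamma>0$ such that $\mathbb E\|Y(p)\|_1^2\le\Gamma^2$ for all $p$ in

$$\mathcal P:=\mathcal B\times[2\sigma-\tau,2\sigma+\tau]^n.$$

In particular, $\|g-c\|_1+\|h\|_1\le\Gamma$ on $\mathcal P$. Given a target $\eta\in(0,\Gamma]$ and a failure probability $\rho\in(0,1)$, we set $\xi:=\tau\eta/3$ and

$$K:=\Big\lceil\frac2\tau\ln\frac{20\Gamma}\eta\Big\rceil,\qquad J:=1+\Big\lceil\log_{40}\frac{2\Gamma}\xi\Big\rceil,\qquad N:=\Big\lceil\frac{2n\Gamma^2K(J+1)}{\rho\,\xi^2}\Big\rceil. \tag{3.1}$$

We first check that the iterates stay in $\mathcal P$ and that the estimates are accurate.

**Lemma 3.2.** *For all $k$ and $u,u'\in\mathcal B$, the points $p_k$ and $P_k(u)$ lie in $\mathcal P$, and*

$$(P_k(u)-P_k(u'))^{[2]}\le2\tau^2(u-u')^2. \tag{3.2}$$

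*With probability at least $1-\rho$, every call to Estimate has $\ell_1$ error at most $\xi$.*

*Proof.* Write $P_k(u)=(x,s)$. Then $x$ is a convex combination of $x_k$ and $u$, and

$$(1+\tau)\big(s+\tfrac\tau2u^2\big)=\big(s_k+\tfrac\tau2v_k^2\big)+\tau(2\sigma+\tau u^2).$$

By induction, $x\in\mathcal B$ and $2\sigma\le s+\frac\tau2u^2\le2\sigma+\tau$, which proves the first claim. Each block of $P_k(u)-P_k(u')$ is bounded in absolute value by $\tau|u-u'|$, which gives (3.2).

Conditionally on the past, the $\ell_1$ error of a sample mean has second moment at most $2n\Gamma^2/N$. Clipping cannot increase the error, since $h\ge0$. Markov's inequality and a union bound over the $K(J+1)$ calls finish the proof. ∎

From now on we work on this event. Define

$$B(p,p'):=\Phi(p)-\Phi(p')-\langle y',p-p'\rangle\ge0,$$

and call $\delta\in\mathbb R^{2n}$ *short* if $\delta^{[2]}\le1/(4\Lambda^2)$. Individual entries of $h$ may change by large factors along a short step. The next lemma shows that the weighted sums we need are nevertheless stable.

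**Lemma 3.3.** *Let $p,p'\in\mathcal P$, let $\delta$ be short, and let $b\in\mathbb R^n$ satisfy $\|b\|_\infty\le1/(4\Lambda)$. Then*

$$B(p+\delta,p)\le\Lambda\langle h,\delta^{[2]}\rangle, \tag{3.3}$$

$$\langle y'-y,\delta\rangle\le B(p,p')+\Lambda\langle h,\delta^{[2]}\rangle, \tag{3.4}$$

$$\langle h'-h,b\rangle\le B(p,p')+4\Lambda\langle h',b^2\rangle. \tag{3.5}$$

*Proof.* Since $1/(2\Lambda)\le\sigma/10$, Lemma 2.1 applies at $p_t:=p+t\delta$ for $t\in[0,1]$. Let $q(t):=\langle h_t,\delta^{[2]}\rangle$. The Cauchy–Schwarz inequality for the form $\nabla^2\Phi(p_t)$ gives

$$q'(t)=(0,\delta^{[2]})^T\nabla^2\Phi(p_t)\delta\le\Lambda\big\langle h_t,(\delta^{[2]})^2\big\rangle^{1/2}q(t)^{1/2}\le\tfrac12q(t).$$

Hence $q(t)\le2q(0)$, and $B(p+\delta,p)\le\int_0^1(1-t)\Lambda q(t)\,dt\le\Lambda q(0)$. This is (3.3). Inequality (3.4) follows from (3.3) and

$$0\le B(p+\delta,p')=B(p,p')+\langle y-y',\delta\rangle+B(p+\delta,p).$$

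For (3.5), put $a:=2b/(1+\sqrt{1+4\Lambda b})$ componentwise. Then $a+\Lambda a^2=b$ and $|a|\le2|b|$, so $(0,a)$ is short. With $\delta=(0,a)$, inequality (3.4) reads

$$\langle h',b-\Lambda a^2\rangle-\langle h,b\rangle\le B(p,p'),$$

which implies (3.5). ∎

A *state* is a pair $w=(v,p)\in\mathcal B\times\mathcal P$. For two states, define

$$D_0(w',w):=B(p,p')+\tfrac\tau2\langle h',(v'-v)^2\rangle,$$

$$D(w',w):=D_0(w',w)+\tau\langle h'-h,v(v'-v)\rangle.$$

The following lemma shows that $D$ behaves like a Bregman distance.

**Lemma 3.4.** *We have $\frac12D_0\le D\le\frac32D_0$. Moreover, with $\Theta(w):=\big(\tau hv,\ p+(0,\frac\tau2v^2)\big)$, any three states satisfy*

$$D(w'',w')+D(w',w)-D(w'',w)=\big\langle\Theta(w')-\Theta(w),\,(v'-v'',\,y'-y'')\big\rangle. \tag{3.6}$$

*Proof.* Apply (3.5) with $b=\pm2\tau v(v'-v)$, whose entries are at most $4\tau=1/(8\Lambda)$ in absolute value. Since $16\Lambda\tau^2=\tau/2$, this gives $2|D-D_0|\le D_0$.

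Next let $U(w):=\langle y,p\rangle-\Phi(p)+\frac\tau2\langle h,v^2\rangle$. Expanding shows that

$$D(w',w)=U(w')-U(w)-\langle\Theta(w),(v'-v,\,y'-y)\rangle,$$

and (3.6) follows. ∎

We turn to the inner loop. Fix $k$ and write $p^j:=P_k(u^j)$ for $0\le j\le J$. The next lemma shows that $v_{k+1}$ nearly solves the subproblem defined by the gradient at $p_{k+1}$.

**Lemma 3.5.** *For every $u\in\mathcal B$, with $\Delta:=v_{k+1}-u$,*

$$\langle g_{k+1}+(1+\tau)h_{k+1}v_{k+1}-h_kv_k,\Delta\rangle+\psi(v_{k+1})-\psi(u)\le\tfrac\tau2\langle h_{k+1},\Delta^2\rangle+\frac\xi\tau.$$

*Proof.* The optimality of $u^{j+1}$ and the accuracy of the estimates give, for all $u\in\mathcal B$,

$$\langle g^j+(1+\tau)h^ju^{j+1}-h_kv_k,\ u^{j+1}-u\rangle+\psi(u^{j+1})-\psi(u)\le5\xi. \tag{3.7}$$

Let $e_j:=\langle h^j,(u^{j+1}-u^j)^2\rangle$. By (3.2) and (3.3), we have $B(p^j,p^{j-1})\le2\Lambda\tau^2e_{j-1}$ for $1\le j\le J$.

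For $d\in[-2,2]^n$, put $b_j(d):=(d,(1+\tau)u^jd)$. Then $b_j(d)^{[2]}\le3d^2$, so $\pm\beta b_j(d)$ is short whenever $0<\beta\le1/(8\Lambda)$. Thus (3.4) yields

$$|\langle y^{j-1}-y^j,b_j(d)\rangle|\le\frac{2\Lambda\tau^2}\beta e_{j-1}+3\Lambda\beta\langle h^j,d^2\rangle. \tag{3.8}$$

For $1\le j<J$, add (3.7) with index $j$ and $u=u^j$ to (3.7) with index $j-1$ and $u=u^{j+1}$. Then apply (3.8) with $\beta=1/(8\Lambda)$. This gives

$$e_j\le\langle y^{j-1}-y^j,b_j(u^{j+1}-u^j)\rangle+10\xi\le\tfrac1{64}e_{j-1}+\tfrac38e_j+10\xi.$$

Hence $e_j\le e_{j-1}/40+16\xi$. Since $e_0\le4\Gamma$, the choice of $J$ implies $e_{J-1}\le20\xi$.

Finally, take $j=J-1$ in (3.7), and replace $y^{J-1}$ by $y^J=y_{k+1}$ using (3.8) with $d=\Delta$ and $\beta=\tau/(6\Lambda)$. The right-hand side becomes

$$\tfrac\tau2\langle h_{k+1},\Delta^2\rangle+5\xi+12\Lambda^2\tau e_{J-1}.$$

The last two terms sum to at most $(5\tau+240/1024)\,\xi/\tau\le\xi/\tau$. ∎

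Let $v_*$ minimize $\Phi(\ell(v))+\psi(v)$ over $\mathcal B$, and set $p_*:=\ell(v_*)$ and $w_*:=(v_*,p_*)$. By first-order optimality, the convex function

$$Q(u):=\langle g_*+\tau h_*v_*,\,u-v_*\rangle+\psi(u)-\psi(v_*) \tag{3.9}$$

is nonnegative on $\mathcal B$. With $w_k:=(v_k,p_k)$, our potential is

$$V_k:=D(w_*,w_k)+Q(x_k).$$

We can now show that it contracts at a rate of order $\tau$.

**Lemma 3.6.** *We have $(1+\frac23\tau)V_{k+1}\le V_k+\xi$ for all $k$, and $V_K\le\eta$.*

*Proof.* Use the subscript $+$ for $k+1$, and let $\Delta:=v_+-v_*$. By the definition of $P_k$,

$$\Theta(w_+)-\Theta(w_k)=\tau\big(h_+v_+-h_kv_k,\ \ell(v_+)-p_+\big).$$

Combining (3.6), the inequality $D(w_+,w_k)\ge0$, and Lemma 3.5 with $u=v_*$ gives

$$D(w_*,w_+)-D(w_*,w_k)\le\xi+\tau\big(\tfrac\tau2\langle h_+,\Delta^2\rangle-A\big),$$

where

$$A:=\langle g_++\tau h_+v_+,\Delta\rangle+\psi(v_+)-\psi(v_*)+\langle p_+-\ell(v_+),\,y_+-y_*\rangle.$$

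Now substitute $p_+-\ell(v_+)=(p_+-p_*)-\big(\Delta,\frac\tau2(v_+^2-v_*^2)\big)$ to obtain

$$A=Q(v_+)+\langle p_+-p_*,\,y_+-y_*\rangle+\tfrac\tau2\langle h_++h_*,\Delta^2\rangle.$$

The middle term is at least $B(p_+,p_*)$. By Lemma 3.4, it follows that

$$A-\tfrac\tau2\langle h_+,\Delta^2\rangle\ge Q(v_+)+D_0(w_*,w_+)\ge Q(v_+)+\tfrac23D(w_*,w_+).$$

Therefore

$$(1+\tfrac23\tau)D(w_*,w_+)+\tau Q(v_+)\le D(w_*,w_k)+\xi.$$

Adding the convexity inequality $(1+\tau)Q(x_+)\le Q(x_k)+\tau Q(v_+)$ proves the recursion.

The choice of $v_0=x_0$ gives $Q(x_0)\le\langle g_*-c+\tau h_*v_*,x_0-v_*\rangle\le2\Gamma$. Also $B(p_0,p_*)\le\langle y_0-y_*,p_0-p_*\rangle\le4\Gamma$, so $D_0(w_*,w_0)\le5\Gamma$. Hence $V_0\le10\Gamma$, and

$$V_K\le10\Gamma e^{-\tau K/2}+\frac{3\xi}{2\tau}\le\eta.\qquad∎$$

The next lemma converts the potential into objective values. Up to $2\eta$, the output is as good as any feasible point whose loss is averaged over a perturbation of size $3\sigma$.

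**Lemma 3.7.** *For every $u\in\mathcal B$,*

$$f(x_K)+\psi(x_K)\le\mathbb Ef(u+3\sigma z)+\psi(u)+2\eta.$$

*Proof.* Jensen's inequality gives $f(x_K)\le\Phi(p_K)$. Expand $\Phi(p_K)$ about $p_*$, and bound $\Phi(u,3\sigma)$ from below by the tangent plane at $p_*$. This yields

$$\begin{aligned}&\Phi(p_K)+\psi(x_K)-\Phi(u,3\sigma)-\psi(u)\\&\qquad\le B(p_K,p_*)+Q(x_K)-Q(u)+\big\langle h_*,\ s_K-3\sigma-\tau v_*(x_K-u)\big\rangle.\end{aligned}$$

The last term is nonpositive because $s_K+2\tau\le3\sigma$. Since $Q(u)\ge0$ and $B(p_K,p_*)\le2D(w_*,w_K)$, the right-hand side is at most $2V_K$. ∎

We are ready for the first main result.

**Theorem 3.8.** *Let $f$ be convex and twice continuously differentiable, with a bounded Hessian satisfying (1.2). Let $\mathcal X$ be an $\ell_\infty$-ball of radius $R$. Suppose that one of the following holds on $\mathbb R^n$:*

*(i) $\|\nabla f(x)\|_1\le G$, in which case let $S:=GR/\epsilon$;*

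*(ii) $\|\nabla f(x)-\nabla f(x')\|_1\le L\|x-x'\|_\infty$, in which case let $S:=\sqrt{LR^2/\epsilon}$.*

*If $S\ge1$, then with probability at least $1-\rho$, Algorithm 1 finds $x\in\mathcal X$ with $F(x)\le\min_{\mathcal X}F+\epsilon$ in*

$$O\big(\omega S\,\log(3n)\,\log^2(3\omega S\log(3n))\big)$$

*rounds. The batch size is polynomial in $n$, $\omega$, $S$, and $1/\rho$.*

*Proof.* Pass to the form (2.1), in which $G$ and $L$ become $GR$ and $LR^2$. Choose $\nu=O(\log(3n))$ so that the right-hand side of (2.2) is at most one. Then $\mathbb EZ^j\le2$ for $1\le j\le4$. Set $\eta=\epsilon/4$.

In case (i), take $c=0$, $\Gamma=3GR$, and $\sigma=1/(12S)$. Then

$$\mathbb Ef(u+3\sigma z)-f(u)\le6\sigma GR=\epsilon/2.$$

In case (ii), take $c=\nabla f(0)$ and $\sigma=1/(5S)$. Since $\|Y(p)\|_1\le LR^2(1+Z)(1+3Z)$, Assumption 3.1 holds with $\Gamma$ a constant multiple of $LR^2$. Since $\mathbb Ez=0$,

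$$\mathbb Ef(u+3\sigma z)-f(u)\le9\sigma^2LR^2\le\epsilon/2.$$

In both cases, Lemma 3.7 gives the accuracy and (3.1) gives the counts. ∎

Our second main result treats strong dominance. A bound on objective values is not enough here, because restarting requires control of every coordinate. The key fact is that $v_*$ lies within $\tilde O(\sigma/\sqrt\gamma)$ of the solution in each coordinate.

**Theorem 3.9.** *Let $f$ be twice continuously differentiable. Suppose that every Hessian is $\gamma$-dominant with $\gamma>0$, and that $0\prec\theta_{\min}I\preceq\nabla^2f(x)\preceq\theta_{\max}I$ for all $x$. Let $\kappa:=\theta_{\max}/\theta_{\min}$, let $x^\star$ solve (1.1), and suppose that a point within $\ell_\infty$ distance $R>\epsilon$ of $x^\star$ is given. With probability at least $1-\rho$, restarting Algorithm 1 finds $x$ with $\|x-x^\star\|_\infty\le\epsilon$ in*

$$O\big(\gamma^{-1/2}\,\log^{7/2}(3n\kappa/\gamma)\,\log(2R/\epsilon)\big)$$

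*rounds. The batch size is polynomial in $n$, $\kappa$, $1/\gamma$, $1/\rho$, and $\log(2R/\epsilon)$.*

*Proof.* It suffices to show that one run halves the radius. We can then recenter and repeat, dividing $\rho$ among the runs.

Pass to the form (2.1), so that $x^\star\in\mathcal B$, and scale the objective so that $I\preceq\nabla^2f\preceq\kappa I$. Let $q$ be the smallest even integer with $q\ge\log_2(2n\kappa)$. Choose $\nu=O(\log(3n\kappa))$ so that the right-hand side of (2.2) is at most $1/\kappa$. Set

$$\omega=2,\qquad\sigma=\frac{\sqrt{\gamma/q}}{120},\qquad\eta=\frac{\tau\sigma}{32\nu},\qquad c=\nabla f(0).$$

As in case (ii) above, we may take $\Gamma=O(n\kappa)$. The counts then follow from (3.1).

By (2.3), we have $h_*\ge2\sigma/\nu$. Lemmas 3.4 and 3.6 therefore give

$$\frac{\tau\sigma}{2\nu}\|v_K-v_*\|_\infty^2\le D(w_*,w_K)\le\eta,$$

so $\|v_K-v_*\|_\infty\le1/4$. It remains to prove that $d:=v_*-x^\star$ satisfies $\|d\|_\infty\le1/4$.

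Since $\psi$ and $\mathcal B$ are separable, the optimality conditions for $x^\star$ and $v_*$ hold coordinate by coordinate. Adding them gives

$$d_i\,[g_*+\tau h_*v_*-\nabla f(x^\star)]_i\le0\quad\text{for all }i. \tag{3.10}$$

Put $r:=s_*z$ and $t:=\tau v_*z$. Let $H$ be the average of $\nabla^2f$ over the segment from $x^\star$ to $v_*+r$. This random matrix is $\gamma$-dominant, its diagonal entries lie in $[1,\kappa]$, and $\nabla f(v_*+r)-\nabla f(x^\star)=H(d+r)$. Since $\mathbb Ez=0$, the bracket in (3.10) equals $\mathbb E\big[(1+t_i)[H(d+r)]_i\big]$.

Multiply (3.10) by $d_i^{q-2}\ge0$ and sum over $i$. Lemma A.1, with $a=3\sigma Z$ and $b=\tau Z$, then gives

$$0\ge\sum_i\mathbb E\Big[H_{ii}\Big(\big(\tfrac\gamma2-5\tau^2Z^2\big)d_i^q-27q\sigma^2Z^2d_i^{q-2}\Big)\Big].$$

Let $\bar H_i:=\mathbb EH_{ii}\in[1,\kappa]$. The choice of $\nu$ gives $\mathbb E[H_{ii}Z^2]\le\bar H_i+1\le2\bar H_i$. Since $10\tau^2\le\gamma/4$, we obtain

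$$\sum_i\bar H_id_i^q\le\frac{216q\sigma^2}\gamma\sum_i\bar H_id_i^{q-2}\le\frac1{64}\sum_i\bar H_id_i^{q-2}.$$

Normalize the $\bar H_i$ to probability weights, each of which is at least $1/(n\kappa)$. By Hölder's inequality, the weighted $\ell_q$-norm of $d$ is at most $1/8$. Hence $\|d\|_\infty\le(n\kappa)^{1/q}/8\le1/4$. ∎

We close this section with the application to set functions.

**Corollary 3.10.** *Let $\varphi:2^{\{1,\dots,n\}}\to[-M,M]$ be submodular and let $0<\epsilon\le M$. With probability at least $1-\rho$, a set $A$ with $\varphi(A)\le\min\varphi+\epsilon$ can be found in $\tilde O(M/\epsilon)$ rounds of $\mathrm{poly}(n,M/\epsilon,1/\rho)$ value queries.*

*Proof.* Subtract $\varphi(\emptyset)$, so that $|\varphi|\le2M$, and let $f_0$ be the Lovász extension of $\varphi$ to $\mathbb R^n$. We use the following standard facts [15].

- The function $f_0$ is convex and submodular on $\mathbb R^n$, and $f_0(x+t\mathbf 1)=f_0(x)+t\varphi(\{1,\dots,n\})$.
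- Its minimum over $[0,1]^n$ is $\min\varphi$. For $x\in[0,1]^n$, the value $f_0(x)$ is an average of $\varphi$ over the upper level sets of $x$.
- The greedy subgradient $g$ at any point is computed from $n$ simultaneous queries. It satisfies $\sum_{i\in A}g_i\le\varphi(A)$ for all $A$, with equality for the full set.

The last fact gives $\|g\|_1\le6M$. Let $f(x):=\mathbb Ef_0(x+\zeta)$, where $\zeta$ has a smooth symmetric density supported in $\|\zeta\|_\infty\le\epsilon/(12M)$. Then $f$ is smooth with a bounded Hessian, and $f_0\le f\le f_0+\epsilon/2$. By the first fact, $\nabla^2f$ has nonpositive off-diagonal entries and zero row sums, so it is diagonally dominant.

Apply Theorem 3.8(i) on $[0,1]^n$ with $\lambda=0$, $\omega=2$, and accuracy $\epsilon/2$. In $Y(p)$, replace $\nabla f(x+sz)$ by the greedy subgradient at $x+sz+\zeta$. This preserves the mean and the second-moment bound, which are the only properties of $Y$ that were used. One further round selects the best level set of the output. ∎

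## 4. Lower Bounds

One construction shows that all four exponents are optimal. It hides a random partition that is revealed one layer per round, a technique used in [1, 3]. A query to a smooth function may return its value and its derivatives of all orders.

**Theorem 4.1.** *For all positive integers $T$ and $N$, there is $n=O(T^7\log(2TN))$ with the following property. For each task below, every randomized method that uses fewer than $T$ rounds of at most $N$ queries fails on some instance with probability at least $9/10$.*

*(i) Given a smooth $f$ with diagonally dominant Hessians, $G=4$, and $L=8T$, find $x$ with $f(x)\le\min_{\mathcal B}f+1/(4T)$.*

*(ii) Given a smooth $f$ as in Theorem 3.9, with $\lambda=0$, $\kappa=1/\gamma=128T^2+1$, and $\|x^\star\|_\infty\le3/2$, find $x$ with $\|x-x^\star\|_\infty\le1/2$.*

*(iii) Given a submodular function with values in $[0,8T]$, find a set whose value is within $1$ of the minimum.*

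*Proof.* Set $\alpha:=1/(256T^2)$, $\zeta:=\alpha/(24T)$, and $n:=2Tm$. Partition the coordinates uniformly at random into blocks $B_1^\pm,\dots,B_T^\pm$ of size $m$.

For (i) and (ii), let $\chi$ be the Huber function, equal to $t^2/2$ for $|t|\le1/T$ and extended with slopes $\pm1/T$. For (iii), let $\chi(t)=|t|$. Fix $a_0^\pm:=\pm1$, and define

$$f_0(x):=\min_{a_1^\pm,\dots,a_T^\pm\in\mathbb R}\ \sum_{j=1}^T\Big(\alpha\,\mathrm{osc}_j(a)+\frac1m\sum_{\pm}\sum_{i\in B_j^\pm}\big[\chi(x_i-a_{j-1}^\pm)+\chi(x_i-a_j^\pm)\big]\Big).$$

Here $\mathrm{osc}_j(a)$ is the largest minus the smallest of the labels $a_l^\pm$ with $l\ge j$. In the Huber case, let $f$ be the convolution of $f_0$ with a product of identical smooth even densities supported in $[-\zeta,\zeta]$.

**Step 1: Regularity.** The minimand is convex and submodular jointly in $x$ and all the labels, including $a_0^\pm$. It is also unchanged when the same constant is added to all of its arguments. Partial minimization preserves these properties; for submodularity, see [20]. Thus $f_0$ is convex and submodular.

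Adding $t\ge0$ to every $x_i$ is equivalent to subtracting $t$ from $a_0^\pm$. By submodularity, this cannot decrease the increments of $f_0$ along a coordinate. Hence $\nabla^2f$ has nonpositive off-diagonal entries and nonnegative row sums, so it is diagonally dominant.

In the Huber case, $f_0(x)-\|x\|_2^2/m$ is a minimum of concave functions, so $\nabla^2f\preceq(2/m)I$. The trace is therefore at most $4T$, and dominance gives $L\le8T$. The bound $|\chi'|\le1/T$ gives $G\le4$, and hence $f_0\le f\le f_0+4\zeta$. For $\chi=|\cdot|$, the restriction of $f_0$ to $\{-1,1\}^n$ is a submodular set function with values in $[0,8T]$.

**Step 2: One layer is revealed per round.** Let $U_t$ be the union of the blocks with index at least $t$. Call $x$ *$t$-balanced* if, for each such block, the empirical distribution function of the $x_i$ in the block is uniformly within $\zeta$ of that in $U_t$. Define $f_t$ like $f_0$, but with the additional constraint $\mathrm{osc}_t(a)=0$. Then $f_t$ is determined by the blocks with index at most $t$.

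We claim that $f_0=f_t$ at every $t$-balanced $x$. In the Huber case, we claim that this also holds within $\ell_\infty$ distance $2\zeta$ of $x$.

For a set $A$, let $\chi_A(a)$ be the average of $\chi(x_i-a)$ over $i\in A$. The derivative $\chi'$ has total variation at most two. Hence $\chi_B-\chi_{U_t}$ is $2\zeta$-Lipschitz for each block $B\subseteq U_t$. In the Huber case $\chi'$ is $1$-Lipschitz, so the difference remains $6\zeta$-Lipschitz after the perturbation of $x$.

Given any labels, replace all those with index at least $t$ by the one among them that minimizes $\chi_{U_t}$. These labels occur in at most $4T$ block averages, all over blocks in $U_t$. The averages therefore increase in total by at most $24T\zeta\,\mathrm{osc}_t(a)=\alpha\,\mathrm{osc}_t(a)$. The penalty $\alpha\,\mathrm{osc}_t(a)$ vanishes, and no other penalty increases. This proves the claim.

Now fix the random choices of the method. Answer its round-$t$ queries using $f_t$, smoothed as above in the Huber case, and regard its output as a query in round $T$. The round-$t$ queries then depend only on the blocks with index less than $t$. Given those blocks, each remaining block is a uniformly random $m$-subset of $U_t$.

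By Hoeffding's inequality for sampling without replacement [11], a given block deviates by more than $\zeta$ at a given threshold with probability at most $2e^{-2m\zeta^2}$. A union bound shows that every round-$t$ query is $t$-balanced, for all $t$, except with probability $4T^2Nn\,e^{-2m\zeta^2}$. This is at most $1/10$ for a suitable $m=O(T^6\log(2TN))$.

On the remaining event, the claim shows that the simulated answers are the true ones. In particular, the true output $\hat x$ is $T$-balanced.

**Step 3: A balanced output fails.** Let $x^\circ$ equal $\pm1$ on the blocks $B_j^\pm$. Then $f_0(x^\circ)\le2T\alpha$, and in the Huber case $f(x^\circ)\le1/(64T)$.

When $a_T^+=a_T^-$, the labels and the block means form a path of $4T$ steps from $1$ to $-1$. Jensen's inequality therefore gives

$$f_0(\hat x)=f_T(\hat x)\ge4T\,\chi\big(1/(2T)\big).$$

The right-hand side is $1/(2T)$ in the Huber case and $2$ for $\chi=|\cdot|$. This proves failure in (i) and (iii).

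For (ii), add $\frac\mu{2m}\|x\|_2^2$ to $f$, where $\mu:=1/(64T^2)$. The eigenvalues of the Hessian now lie in $[\mu/m,(2+\mu)/m]$, and its row sums are at least $\mu/m$. This gives the stated $\gamma$ and $\kappa$.

By symmetry, the minimizer $x^\star$ is constant on each block. Comparison with $x^\circ$ shows that its value is at most $1/(32T)$. If $x^\star$ differed from $x^\circ$ by at least $1/2$ on some block, then Jensen's inequality along the path from $a_0^\pm$ to that block would give

$$f_0(x^\star)\ge2T\,\chi\big(1/(4T)\big)=\frac1{16T},$$

a contradiction. Hence $\|x^\star-x^\circ\|_\infty<1/2$. A $T$-balanced vector cannot be positive on all of $B_T^+$ and negative on all of $B_T^-$, so $\|\hat x-x^\star\|_\infty>1/2$.

In each case, averaging over the partition yields a fixed instance on which the method fails with probability at least $9/10$. ∎

The dimension in Theorem 4.1 grows only logarithmically with $N$, so the theorem applies to batches of any polynomial size. It gives the lower bounds $\Omega(GR/\epsilon)$, $\Omega(\sqrt{LR^2/\epsilon})$, $\Omega(\gamma^{-1/2})$, and $\Omega(M/\epsilon)$.

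## 5. Conclusions

Diagonal dominance changes the parallel complexity of black-box convex optimization on a box. It removes the polynomial dependence on the dimension in the Lipschitz case and permits acceleration in the smooth case. With a margin $\gamma$, it reduces the $1/\gamma$ sweeps of the Jacobi iteration to about $\gamma^{-1/2}$ rounds. The same analysis determines the parallel complexity of approximate submodular minimization in high dimension, up to logarithmic factors.

These results concern the number of rounds. The batches are polynomial but large, and we do not claim an improvement in total work or in practical performance. It remains open how small the batches can be, and whether the linear dependence on $\omega$ in Theorem 3.8 is necessary.

## Appendix A. An Inequality for Dominant Matrices

The proof of Theorem 3.9 tests the optimality conditions against a high power of the error, in the manner of Moser's estimates for elliptic equations. It relies on the following inequality.

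**Lemma A.1.** *Let $H$ be $\gamma$-dominant and let $q\ge2$ be even. If $d,r,t\in\mathbb R^n$ satisfy $\|r\|_\infty\le a$ and $\|t\|_\infty\le b$, then*

$$\sum_i(1+t_i)\,d_i^{q-1}[H(d+r)]_i\ge\sum_iH_{ii}\Big(\big(\tfrac\gamma2-5b^2\big)d_i^q-3qa^2d_i^{q-2}\Big).$$

*Proof.* Let $m_i:=H_{ii}-\sum_{j\ne i}|H_{ij}|\in[\gamma H_{ii},H_{ii}]$ and $\varsigma_{ij}:=-\mathrm{sgn}(H_{ij})$. For all $u,v\in\mathbb R^n$,

$$u^THv=\sum_{i<j}|H_{ij}|(u_i-\varsigma_{ij}u_j)(v_i-\varsigma_{ij}v_j)+\sum_im_iu_iv_i.$$

We apply this with $u=(1+t)d^{q-1}$ and $v=d+r$, and bound the two kinds of terms separately.

**Case 1: A pair $i<j$ with $H_{ij}\ne0$.** Since $q-1$ is odd, changing the signs of $d_j$ and $r_j$ lets us assume that $\varsigma_{ij}=1$. Let $\mu:=\max\{|d_i|,|d_j|\}$. If $\mu=0$, the term vanishes. Otherwise,

$$d_i^{q-1}-d_j^{q-1}=A(d_i-d_j)\quad\text{for some }A\text{ with }\tfrac12\mu^{q-2}\le A\le q\mu^{q-2}.$$

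Put $X:=v_i-v_j$ and $C:=t_id_i^{q-1}-t_jd_j^{q-1}$, so that $|C|\le2b\mu^{q-1}$. Minimizing over $X$ gives

$$\begin{aligned}(u_i-u_j)(v_i-v_j)&=AX^2+\big(C-A(r_i-r_j)\big)X\\&\ge-\frac{C^2}{2A}-\frac{A(r_i-r_j)^2}2\ \ge\ -4b^2\mu^q-2qa^2\mu^{q-2}.\end{aligned}$$

Now use $\mu^k\le d_i^k+d_j^k$ for even $k$, together with $\sum_{j\ne i}|H_{ij}|\le H_{ii}$. The pairs contribute at least

$$-\sum_iH_{ii}\big(4b^2d_i^q+2qa^2d_i^{q-2}\big).$$

**Case 2: A diagonal term.** Expanding $(d_i+r_i+t_id_i)^2\ge0$ shows that

$$(d_i+t_id_i)(d_i+r_i)\ge\tfrac12\big(d_i^2-t_i^2d_i^2-r_i^2\big).$$

Hence

$$m_iu_iv_i\ge\tfrac12H_{ii}\big((\gamma-b^2)d_i^q-a^2d_i^{q-2}\big).$$

Adding the contributions from the two cases proves the lemma. ∎
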